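\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{setspace}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}

\title{A short proof of production function identification\\ using subjective expectations data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Firms' forecasts of their own output and inputs can serve as a proxy for unobserved productivity. \citet{npr} prove that such forecasts identify both the production function and the law of motion of productivity. Their argument uses three regressions and a least squares problem. I prove the same theorem, under the same assumptions, by subtracting the moment conditions of two parameter values that fit the data. Output cancels, and the single identity that remains determines both parts of the parameter. The proof conditions output on the data only once, involves no optimization and needs no second moments.
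\end{abstract}

\onehalfspacing

\section{Introduction}

A production function cannot in general be recovered by regressing output on inputs, because firms choose inputs knowing something about their productivity that the econometrician does not \citep{ma}. Proxy methods respond by writing productivity as a function of observables. \citet{op} obtain this function by inverting the demand for investment, while \citet{lp} and \citet{acf} invert the demand for materials.

\citet{npr} (NPR) invert the law of motion of productivity instead. A firm's forecast of output, net of the contribution of its forecast inputs, is its forecast of productivity. If the latter is strictly monotonic in current productivity, then a proxy is available without any model of input demand. NPR's main theoretical result, their Theorem 1, states that this identifies the technology and the law of motion, provided that inputs vary enough given the forecasts. Their proof, which is the only one I know of, extends the approach of \citet{robinson}. It partials the forecasts out of output and of the production function, characterizes the technology by least squares, and runs a further regression for the law of motion.

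This paper gives a shorter proof. Any two parameter values that fit the data must agree on the sum of the production function and productivity. The difference between their production functions therefore offsets the difference between their productivities, and so is a function of the forecasts. NPR's condition then says precisely that the two technologies coincide. The two productivities coincide as a result, and so do the two laws of motion.

The device of subtracting two observationally equivalent specifications is not mine. The closest precedent is the identification argument of \citet[Section 2]{npv} for additive control function models. Related reasoning lies behind the use of ``measurable separability'' by \citet{fhmv}, and appears in the Gaussian example of \citet[Section 2]{fl}. That the data determine output net of its transitory shock is also the basis of the first stage in \citet{acf}. My contribution is to observe that in NPR's model one subtraction delivers the whole theorem, including the law of motion. The proof invokes no result from any of these papers.

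Section \ref{sect:model} sets out the model, proves the theorem and compares the proof with earlier ones. Section \ref{sect:conclusion} concludes. Appendix \ref{adix:points}, which the proof does not use, discusses the points at which the law of motion can be identified.

\section{Recovering the Production Function from Firms' Expectations}\label{sect:model}

The model is that of NPR. Log output of firm $i$ in period $t$ is
\begin{equation}\label{eq:output}
y_{it}=f(x_{it};\beta)+\omega_{it}+\epsilon_{it},
\end{equation}
where $x_{it}=(k_{it},l_{it})$ collects log capital and log labor, and $f$ is known up to $\beta$. The econometrician observes neither productivity $\omega_{it}$ nor the shock $\epsilon_{it}$. Productivity evolves as $\omega_{it+1}=g(\omega_{it})+\xi_{it+1}$. The firm's information set $\Omega_{it}$ includes $x_{it}$, $\omega_{it}$, next period's capital $k_{it+1}$ and the firm's own beliefs.

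The firm reports its expectation $\E_{it}[y_{it+1}|\Omega_{it}]$ of next period's log output and its subjective distribution $F_{it}$ for next period's log labor. It knows the model and expects $\xi_{it+1}$ and $\epsilon_{it+1}$ to be zero on average. Writing $z_{it}=(\E_{it}[y_{it+1}|\Omega_{it}],k_{it+1},F_{it})$, its reports therefore satisfy
\begin{equation}\label{eq:forecast}
g(\omega_{it})=\E_{it}[y_{it+1}|\Omega_{it}]-\int f(k_{it+1},l;\beta)\,dF_{it}(l)\equiv s(z_{it};\beta).
\end{equation}
From now on I drop the subscripts. Equalities between random variables hold almost surely. The functions $f(\cdot;\beta)$ and $s(\cdot;\beta)$ are measurable, and $\epsilon$ and $f(x;\beta)$ are integrable, as is implicit in the statement of the theorem.

\subsection{Identification}

The econometrician knows the distribution of $(y,x,z)$. Let $\theta_0=(\beta_0,g_0)$ be the true parameter and $\omega_0$ true productivity. We say that $\theta_0$ is \emph{identified} if every $\theta=(\beta,g)$ that can generate this distribution under the maintained assumptions has $\beta=\beta_0$ and $g(\omega_0)=g_0(\omega_0)$ almost surely. This is also the sense in which NPR's proof identifies $g_0$, and the assumptions do not in general determine $g_0$ at every real number (see Appendix \ref{adix:points}).

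\begin{thm}[NPR, Theorem 1]\label{thm:ident}
In the model (\ref{eq:output})--(\ref{eq:forecast}), let $g:\mathbb{R}\to\mathbb{R}$ be strictly monotonic and let $\E[\epsilon|\Omega]=0$. Suppose that, for each $\beta\neq\beta_0$,
\begin{equation}\label{eq:cond}
f(x;\beta_0)-\E[f(x;\beta_0)|z]\neq f(x;\beta)-\E[f(x;\beta)|z]
\end{equation}
with positive probability. Then $\theta_0=(\beta_0,g_0)$ is identified.
\end{thm}

\begin{proof}
Let $\theta=(\beta,g)$ generate the distribution of the data. By (\ref{eq:forecast}), productivity under $\theta$ is $\omega_\theta=g^{-1}(s(z;\beta))$, a function of $z$.\footnote{Equation (\ref{eq:forecast}) puts $s(z;\beta)$ in the range of $g$ almost surely. This range is a Borel set, since its complement is a countable union of intervals, and $g^{-1}$ is monotonic on it and hence measurable.} Since the firm knows $(x,z)$, iterated expectations give
\[
\E[\,y-f(x;\beta)-\omega_\theta\,|\,x,z\,]=0.
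\]
This is a statement about the distribution of $(y,x,z)$ alone, and it also holds for $\theta_0$. Subtract the two versions. Output cancels, and what remains inside the expectation is a function of $(x,z)$, so it is itself zero:
\begin{equation}\label{eq:key}
f(x;\beta)-f(x;\beta_0)=\omega_0-\omega_\theta .
\end{equation}
The right side is a function of $z$, so the left side equals its own conditional expectation given $z$. By Condition (\ref{eq:cond}), $\beta=\beta_0$. Now (\ref{eq:key}) reads $\omega_\theta=\omega_0$, and hence $g(\omega_0)=s(z;\beta_0)=g_0(\omega_0)$.
\end{proof}

Each assumption has one role. Monotonicity makes productivity a function of $z$, the zero conditional mean of $\epsilon$ yields (\ref{eq:key}), and Condition (\ref{eq:cond}) prevents the left side of (\ref{eq:key}) from being a function of $z$ unless $\beta=\beta_0$. For technologies that are linear in parameters, such as Cobb-Douglas and translog with the intercept absorbed into productivity, the last assumption follows from the rank condition of \citet{robinson}:

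\begin{cor}[NPR, Corollary 1]\label{cor:linear}
Let $f(x;\beta)=p(x)^\top\beta$ for a known, square integrable vector $p(x)$, and let $u=p(x)-\E[p(x)|z]$. Theorem \ref{thm:ident} remains true if Condition (\ref{eq:cond}) is replaced by non-singularity of $\E[uu^\top]$.
\end{cor}

\begin{proof}
The two sides of (\ref{eq:cond}) differ by $u^\top(\beta_0-\beta)$. Its mean square is $(\beta_0-\beta)^\top\E[uu^\top](\beta_0-\beta)$, which is positive when $\beta\neq\beta_0$.
\end{proof}

\subsection{Comparison with Other Proofs}

NPR begin from the same inversion of (\ref{eq:forecast}) and then take four steps:
\begin{enumerate}
\item They condition (\ref{eq:output}) on $z$ and subtract, which gives a model for the residual $w=y-\E[y|z]$.
\item They condition $w$ on $(x,z)$ and find its regression function to be $f(x;\beta_0)-\E[f(x;\beta_0)|z]$.
\item They identify $\beta_0$ from Condition (\ref{eq:cond}) and the fact that a regression function uniquely minimizes mean squared error.
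\item They condition $y-f(x;\beta_0)$ on the index $s(z;\beta_0)$ to recover $g_0^{-1}$, and invert it.
\end{enumerate}
The proof above differs in three respects.

First, there is no residualized model. Step 1 serves to remove productivity from the equation. Its counterpart for partly linear instrumental variables models is the projection used by \citet[Theorem 2.1]{fl}. In (\ref{eq:key}) productivity need not be removed, since it is enough to know that it is a function of $z$.

Second, there is no second stage. Having removed productivity in step 1, NPR must recover it in step 4. Equation (\ref{eq:key}) retains it, so the identity that gives $\beta_0$ also gives $g_0$.

Third, there is no minimization. As written, step 3 requires $\E[\epsilon^2]<\infty$, since otherwise the criterion is infinite even at the true parameter. That requirement can be avoided by applying Condition (\ref{eq:cond}) directly after step 2, but the three regressions would remain. The proof above needs no second moment of any variable, and no moment of $y$ or $\omega$.

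The longer route has the merit of suggesting a two-step estimator. The argument here establishes uniqueness, which is what the theorem asserts.

\section{Conclusion}\label{sect:conclusion}

Identification from expectations data rests on one identity: between two specifications that fit the data, any change in the production function must be offset by a change in productivity. Expectations make the second change a function of $z$, and NPR's condition rules this out for the first unless the technologies are the same. Both changes are therefore zero.

\appendix

\section{Pointwise Identification of the Law of Motion}\label{adix:points}

\paragraph{Agreement with NPR's conclusion.}
NPR express $g_0^{-1}(\tilde z)$ as a conditional expectation given $\tilde z=s(z;\beta_0)=g_0(\omega_0)$. Conditional expectations are defined up to null sets, so what this shows is that any $g$ fitting the data has $g^{-1}(\tilde z)=g_0^{-1}(\tilde z)$ almost surely. That is equivalent to $g(\omega_0)=g_0(\omega_0)$ almost surely, the conclusion proved above.

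\paragraph{Identification at a point.}
Let $v$ be an interior point of the support of $\omega_0$ at which $g_0$ is continuous, and let $g$ fit the data. By Theorem \ref{thm:ident}, the set on which $g=g_0$ contains $\omega_0$ with probability one, so it contains sequences $a_n\uparrow v$ and $b_n\downarrow v$. Monotonicity places $g(v)$ between $g_0(a_n)$ and $g_0(b_n)$, and letting $n\to\infty$ gives $g(v)=g_0(v)$. In particular, a continuous $g_0$ is identified on all of $\mathbb{R}$ when productivity has full support.

\paragraph{Failure outside the support.}
Take $f(x;\beta)=x^\top\beta$ and $g_0(v)=v/2$. Let $(x_t)$, $(\xi_t)$ and $(\epsilon_t)$ be mutually independent i.i.d.\ sequences, with $x_t$ uniform on $[0,1]^2$ and with $\xi_t$ and $\epsilon_t$ uniform on $[-1/2,1/2]$. Productivity $\omega_t=\sum_{j\geq0}2^{-j}\xi_{t-j}$ then stays in $[-1,1]$. Let the firm know $k_{t+1}$ and the history of $(x_t,\omega_t)$ up to $t$, and let its expectations be rational. Then $z_t$ is a function of $(k_{t+1},\omega_t)$ and is independent of $x_t$. The matrix in Corollary \ref{cor:linear} is $1/12$ times the identity, so all the assumptions of Theorem \ref{thm:ident} hold. Yet every strictly increasing $g$ that agrees with $g_0$ on $[-1,1]$ generates the same data. No proof can therefore identify $g_0$ at every real number from those assumptions alone.

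\end{document}
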